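# Gaussian Forecasts Before a Committed Portfolio Rebalance

Claude

*Autonomous unpublished manuscript*

### Supplier Heterogeneity and a Critical Dimension

**Abstract.** An institution must complete a portfolio trade at an auction, and a continuum of risk-neutral suppliers decides after a public forecast whether to prepare inventory. Qureshi (2026) proves that, for a centered Gaussian target, better Gaussian information lowers the institution's expected bill when execution is isotropic and all suppliers have the same trading charge. We study how far this ranking extends. With a common charge matrix and a fixed number of assets, it holds on a neighborhood of every isotropic technology, uniformly over continuous activation-cost laws. When charge matrices may differ across suppliers, no such neighborhood exists. Every isotropic economy with at least two assets and institutional pretrading has arbitrarily small perturbations in which Gaussian information raises the bill. The increase has the order of the square root of the reduction in squared forecast error, which is the largest order possible. Suppose instead that the institution trades only at the auction and that market impact is isotropic. Over all supplier populations and forecasts with at most $n$ factors, the worst increase per unit of error reduction is then an explicit multiple of $\mathbb E(n-2-\chi_n^2)_+$. In that case the ranking holds for all populations exactly when $n\le2$. In a many-asset example with pretrading and strongly heterogeneous suppliers, a centered Gaussian refinement raises the bill by more than 23%.

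**Keywords:** committed portfolios, Gaussian information, basket activation, heterogeneous suppliers, proximal maps.

**Mathematics Subject Classification (2020):** 91G10, 91A27, 60E15.

## 1. Introduction

A forecast of an institution's rebalance is also a forecast of the profit from supplying it. When suppliers must pay to take part, a revised forecast changes who trades. Qureshi (2026) shows that this response can make better public information costly to the institution. He also identifies a case in which it cannot. If the target is centered and Gaussian, the signals are jointly Gaussian, and every execution matrix is a multiple of the identity, then information lowers the expected bill for every continuous law of activation costs.

This favorable case is the natural benchmark for a rebalance driven by returns, since such a target has no predictable sign in advance. Its scope is unclear, however. The proof uses the fact that cost depends on the forecast only through its length, and any anisotropy removes that property. The proof also gives all suppliers the same trading charge, although trading desks differ in the baskets they can handle cheaply.

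We relax both restrictions and find that they behave differently. A small common anisotropy preserves the ranking. A small difference between suppliers can overturn it, because a forecast revision then changes the composition of supply as well as its size. Throughout, targets are centered and Gaussian, and experiments are jointly Gaussian with the target. There are three results.

**C1. A common technology near isotropy.** For a fixed number of assets, every isotropic technology has a neighborhood on which Gaussian information lowers the bill. All execution matrices may be perturbed, so cross-impact is allowed. One neighborhood serves for all continuous activation laws and all covariances (Theorem 3). Its radius cannot be chosen independently of the technology (Proposition 4).

**C2. Failure under arbitrarily small heterogeneity.** Take any isotropic economy with at least two assets in which the institution can pretrade. An arbitrarily small, type-dependent change in the charge matrices makes some Gaussian refinements harmful (Theorem 5). Harm per unit of forecast improvement is unbounded. Two cohorts suffice when the activation law is concentrated, although either cohort alone would preserve the ranking. No pre-event impact is needed.

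**C3. A critical dimension without pretrading.** For an institution that trades only at the auction, under isotropic market impact, we find the exact worst case over all supplier populations (Theorem 7). Forecasts with one or two factors never hurt. Forecasts with three factors can. With $n$ factors, the largest harm per unit of forecast improvement grows like $\sqrt n$.

Section 2 discusses earlier work. Sections 3 and 4 give the game and its equilibrium. Sections 5–7 prove the three results, and Section 8 reports magnitudes. Two technical lemmas are proved in the appendix.

## 2. Motivation and related literature

### 2.1. The Gaussian benchmark

Our starting point is Qureshi (2026, Section 6 and Appendix N.3). That paper proves the isotropic Gaussian ranking and cautions that its argument does not cover diagonal, non-isotropic technologies. It gives neither a neighborhood result for Gaussian refinements nor a risk-neutral Gaussian counterexample in the diagonal class. Its adverse examples with centered targets rely on non-Gaussian priors, non-commuting execution matrices, or supplier risk aversion. Our adverse examples use none of these in the market technology or in preferences. Market impact is isotropic, and anisotropy enters only through the suppliers' own charges.

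Appendix K of the same paper allows heterogeneous trading charges for one asset. We combine that extension with basket activation. We also consider an institution that cannot pretrade, as when a tracking mandate confines it to the closing price. This is the limit of his game as the institution's temporary charge becomes large.

### 2.2. Information and anticipation

Admati and Pfleiderer (1991) study how advance notice of a trade affects liquidity provision. Public information can reduce welfare in Gaussian games (Morris and Shin, 2002), and its effects are well understood when best responses are linear (Ui and Yoshizawa, 2015; Miyashita and Ui, 2025). Optional entry makes the present game nonlinear. Recent work on index rebalancing studies dynamic equilibria (Fiechtner and Blanchet, 2026) and forecast errors with private inventories (Qureshi and Blanchet, 2026). Table 1 lists the closest comparisons.

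**Table 1.** Closest earlier results.

| Reference | Established there | Added here |
|---|---|---|
| Qureshi (2026), App. N.3 | Gaussian ranking under exact isotropy and a common charge | A neighborhood with a common charge, and failure in every neighborhood with heterogeneous charges |
| Qureshi (2026), App. N.5 | A favorable neighborhood for comparisons with no information | Comparisons between two informative Gaussian experiments |
| Ui and Yoshizawa (2015), Miyashita and Ui (2025) | Value and design of information with linear responses | A sharp, dimension-dependent bound with entry and no pretrading |
| Qureshi and Blanchet (2026) | One trader's gain from correcting a forecast, with participation fixed | The institution's equilibrium bill when participation responds |

The tools are classical. We use the proximal map of Moreau (1965), the covariance interpolation of Price (1958), and Gaussian integration by parts as in Stein (1981), where dimension three is also critical. Integrating $x^\top\nabla u(x)$ by parts for a convex $u$ is familiar from multiproduct pricing (Armstrong, 1996).

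## 3. A basket game with heterogeneous suppliers

### 3.1. Timing and cash accounts

The accounts are those of Qureshi (2026). The institution must acquire a random basket $D\in\mathbb R^p$. Everyone observes a public signal, and $\mu$ denotes the posterior mean of $D$. Choices are then simultaneous. The institution buys $z\in\mathbb R^p$ before the event. Each member of a unit mass of suppliers either stays out or pays an activation cost $f$ and buys a basket $q$. Aggregate supplier inventory is $m$.

At the auction the institution buys $D-z$ and suppliers sell their inventory. The price displacement is
$$p_A=H(z+m)+\lambda(D-z-m).$$
The institution pays
$$Kz^\top(z+m)+\tfrac12\eta_0|z|^2+(D-z)^\top p_A.$$
An entrant with charge matrix $E$ earns
$$q^\top p_A-Kq^\top(z+m)-\tfrac12q^\top Eq-f.$$
All agents are risk neutral, and each supplier takes $z$ and $m$ as given. Indifferent suppliers may randomize.

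**Assumption 1.** The scalar coefficients satisfy $0\le H<\lambda$, $K\ge0$ and $\eta_0>0$. Supplier types $(E,f)$ have a law $G$, called the population, and are independent of the target and all signals. Each $f$ is positive. Each $E$ is symmetric, with $E\succeq\underline\eta I$ for a common $\underline\eta>0$.

The economy is *isotropic* if every supplier has $E=\eta I$ for the same $\eta$. In the *auction-only* game, the institution is restricted to $z=0$.

### 3.2. Gaussian refinements

Let $D\sim N(0,\Sigma_D)$. A *Gaussian refinement* is a pair of nested public experiments that are jointly Gaussian with $D$. Its posterior means satisfy
$$M_j\sim N(0,\Sigma_j),\qquad 0\preceq\Sigma_0\preceq\Sigma_1\preceq\Sigma_D.$$
Every such pair of covariances is feasible. Write $D$ as a sum of independent Gaussian vectors with covariances $\Sigma_0$, $\Sigma_1-\Sigma_0$ and $\Sigma_D-\Sigma_1$, and reveal either the first summand or the first two.

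Let $\mathcal C_j$ be the expected institutional bill under experiment $j$, and put
$$\Delta\mathcal C=\mathcal C_1-\mathcal C_0,\qquad \Gamma=\operatorname{tr}(\Sigma_1-\Sigma_0).$$
Thus $\Gamma$ is the reduction in mean squared forecast error. We call $\operatorname{rank}\Sigma_1$ the number of forecast factors.

For a $C^2$ function $\phi$ whose second derivatives have polynomial growth, the Gaussian interpolation identity is
$$\mathbb E\phi(M_1)-\mathbb E\phi(M_0)=\frac12\int_0^1\mathbb E\operatorname{tr}\{(\Sigma_1-\Sigma_0)\nabla^2\phi(X_t)\}\,dt, \tag{1}$$
where $X_t\sim N(0,\Sigma_t)$ and $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$.

## 4. Equilibrium and the institutional bill

Put
$$b=\lambda+K-H,\qquad A=\eta_0+2b,\qquad d=2\lambda-H,$$
$$s=\frac{\lambda\eta_0+bH}{A},\qquad c=\frac{b(\eta_0+b)}{A}.$$
In the auction-only game, use $(s,c)=(\lambda,b)$ instead. In either game let $\alpha=(\lambda-H)s/c$. With pretrading, also define
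$$d_1=\frac{bs}{c}>0,\qquad d_0=d-d_1=\frac{A(\lambda-H)}{\eta_0+b}>0.$$

We normalize the suppliers' expected margin, their inventory, and their types by
$$w=\frac{\lambda\mu-b(z+m)}{s},\qquad y=\frac cs\,m,\qquad Q=cE^{-1},\qquad h=\frac{2cf}{s^2}.$$
The population enters through the convex function
$$W(w)=\frac12\int(w^\top Qw-h)_+\,dG. \tag{2}$$
We may specify $G$ as a finite measure of any mass $N$. Dividing it by $N$ and multiplying every $(Q,h)$ by $N$ leaves $W$ unchanged.

**Lemma 1 (Equilibrium).** *Under Assumption 1, an equilibrium exists for each $\mu$, and $z$ and $m$ are unique. The margin $w(\mu)$ is the minimizer in*
$$u(\mu)=\min_w\{W(w)+\tfrac12|\mu-w|^2\}. \tag{3}$$
*The function $u$ is convex and $y(\mu)=\mu-w(\mu)=\nabla u(\mu)$. The maps $w$ and $y$ are odd, monotone and 1-Lipschitz. The bill is $\mathcal C_j=\lambda\mathbb E|D|^2+\mathbb E\Psi(M_j)$, where*
$$\Psi(\mu)=
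\begin{cases}
-\alpha\mu^\top y-\dfrac{|d_0\mu+d_1w|^2}{2A}&\text{with pretrading},\\[2mm]
-\alpha\mu^\top y&\text{in the auction-only game}.
\end{cases} \tag{4}$$

*Proof.* Apart from $\lambda$ times the conditional second moment of $D$, the institution's conditional bill is
$$-(\lambda-H)\mu^\top m+\tfrac12A|z|^2-z^\top(d\mu-bm).$$
Its best response is $z=(d\mu-bm)/A$, or $z=0$ in the auction-only game. In both cases, substitution gives $w+y=\mu$ and (4).

An entrant chooses $q=sE^{-1}w$ and contributes $Qw$ to $y$. Entry is strictly profitable when $w^\top Qw>h$ and strictly unprofitable when $w^\top Qw<h$. Equilibrium therefore means
$$\mu=\Big(I+\int\iota\,Q\,dG\Big)w, \tag{5}$$
where the entry probability $\iota$ equals one on the first set of types and zero on the second.

For fixed $w$, the vectors $\int\iota Qw\,dG$ form a compact convex set. Its support function is the directional derivative of (2), so the set is $\partial W(w)$. Hence (5) is the optimality condition $\mu-w\in\partial W(w)$ for the strongly convex problem (3). The remaining assertions are standard properties of the proximal map of an even convex function (Moreau, 1965). ∎

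The Lipschitz bounds give a constant $C$, independent of the population, such that
$$|\Psi(x)-\Psi(x')|\le C(|x|+|x'|)\,|x-x'|. \tag{6}$$
By Cauchy–Schwarz,
$$|\Delta\mathcal C|\le 2C(\operatorname{tr}\Sigma_D)^{1/2}\sqrt\Gamma. \tag{7}$$
Qureshi (2026, Appendix A.6) gives a scalar version of this estimate.

Equation (5) also gives $y=T\mu$ for a symmetric matrix $0\preceq T\preceq I$ determined by the set of entrants. Thus $\Psi\le0=\Psi(0)$, and $\Psi$ is a concave quadratic if participation is held fixed. Two of Qureshi's favorable comparisons therefore hold for every population. No signal is worse than having no information about a centered target, and no refinement is harmful at a fixed roster. All harm found below comes from changes in participation.

Our constructions use types that are exactly indifferent. The next lemma lets us remove this feature from any strict comparison.

**Lemma 2 (Approximation).** *Let $W$ and $W_j$ be finite, even, convex functions that vanish at zero, and define their margins by (3).*

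*(a) If $W_j\to W$ pointwise, then $w_j\to w$ pointwise.*

*(b) If $W_j=jW$, then $w_j(\mu)$ converges to the projection of $\mu$ on $\{W=0\}$.*

*In both cases the bills computed from (4) converge.*

*Proof.* We have $|w_j(\mu)|\le|\mu|$. In (a), convexity makes the convergence of $W_j$ locally uniform, so each cluster point solves (3). In (b), $jW(w_j)\le|\mu|^2/2$, and $|\mu-w_j|\le|\mu-v|$ whenever $W(v)=0$. Each cluster point is therefore the projection. Dominated convergence applies to the bills because $|\Psi(\mu)|\le C|\mu|^2$. ∎

Call a population *regular* if, at every margin, the indifferent types have measure zero. Multiplying $f$ by an independent lognormal factor makes a population regular. So does multiplying $E$ by an independent factor that is uniform on a short interval. By Lemma 2(a), either change preserves a strict inequality between bills when the factor is sufficiently concentrated near one. By (6), so does adding a small multiple of $I$ to both forecast covariances.

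## 5. A common technology near isotropy

### 5.1. A favorable neighborhood

In this subsection all suppliers share one matrix $E$, and activation costs have a continuous distribution function $F$ with $F(0)=0$. We also allow the other coefficients to be matrices. A *technology* is a tuple of symmetric matrices $(\Lambda,\mathbf K,\mathbf H,E_0,E)$ with $\mathbf K,\mathbf H\succeq0$ and $\Lambda-\mathbf H,E_0,E\succ0$. The first four replace $\lambda,K,H,\eta_0$ in the cash accounts.

We use the solution in Qureshi (2026, Appendices N.1–N.2). Define
$$B=\Lambda+\mathbf K-\mathbf H,\qquad \mathbf A=E_0+2B,\qquad L=2\Lambda-\mathbf H,$$
$$V_a=\{E+a(B-B\mathbf A^{-1}B)\}^{-1}(\Lambda-B\mathbf A^{-1}L),\qquad \Pi_a=\tfrac12V_a^\top EV_a,$$
$$P_a=-a\operatorname{Sym}\{(\Lambda-\mathbf H)V_a\}-\tfrac12(L-aBV_a)^\top\mathbf A^{-1}(L-aBV_a).$$
Here $B-B\mathbf A^{-1}B\succ0$. The function $a\mapsto a-F(\mu^\top\Pi_a\mu)$ is strictly increasing on $[0,1]$, and its zero $a(\mu)$ is the equilibrium participation mass. The bill is $\mathbb E[D^\top\Lambda D]+\mathbb E\Psi(M_j)$, with $\Psi(\mu)=\mu^\top P_{a(\mu)}\mu$.

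**Theorem 3 (Gaussian ranking near isotropy).** *Fix $p$ and an isotropic technology, and let $\kappa=d_0^2/(2A)>0$. There is a neighborhood of that technology on which*
$$\Delta\mathcal C\le-\frac\kappa2\,\Gamma$$
*for every continuous $F$ with $F(0)=0$, every centered Gaussian target, and every Gaussian refinement.*

*Proof.* Consider first the isotropic technology itself. By (5), $w$ and $y$ are nonnegative multiples of $\mu$. By rotational symmetry and monotonicity, their lengths are nondecreasing functions of $|\mu|$. Equation (4) then shows that $\Psi(\mu)+\kappa|\mu|^2$ is a nonincreasing function of $|\mu|$. Since $\Sigma_1\succeq\Sigma_0$, the length $|M_1|$ stochastically dominates $|M_0|$ (Anderson, 1955). Hence
$$\Delta\mathcal C\le-\kappa\Gamma. \tag{8}$$
This is Qureshi's radial argument with the constant retained.

We now show that $\Delta\mathcal C/\Gamma$ is continuous in the technology, uniformly over cost laws and experiments. For $0<a<1$, let
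$$f_a=\max\{g:F(g)\le a\}\in(0,\infty).$$
Then $a(\mu)>a$ exactly when $\mu^\top\Pi_a\mu>f_a$. With $P_a'=\partial_aP_a$, this gives
$$\Psi(\mu)=\mu^\top P_0\mu+\int_0^1\mu^\top P_a'\mu\;\mathbf 1\{\mu^\top\Pi_a\mu>f_a\}\,da.$$
Let $J_f(P,\Pi)$ be the change, from $M_0$ to $M_1$, in the expectation of $x^\top Px\,\mathbf 1\{x^\top\Pi x>f\}$. By Fubini's theorem,
$$\Delta\mathcal C=\operatorname{tr}\{P_0(\Sigma_1-\Sigma_0)\}+\int_0^1J_{f_a}(P_a',\Pi_a)\,da. \tag{9}$$

The matrices $P_0$, $P_a'$ and $\Pi_a$ do not depend on $F$. They vary continuously with the technology, uniformly in $a\in[0,1]$. At the isotropic technology,
$$\Pi_a=\frac{\eta s^2}{2(\eta+ac)^2}\,I\succ0.$$
For all nearby technologies, the pairs $(P_a',\Pi_a)$ therefore lie in one compact convex set on which $\Pi\succ0$. By Lemma A.1, $J_f$ is Lipschitz on that set with constant $C'\Gamma$, where $C'$ does not depend on $f$, $\Sigma_0$ or $\Sigma_1$. On a sufficiently small neighborhood, (9) thus differs from its isotropic value by at most $\kappa\Gamma/2$. Combine this with (8). ∎

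The neighborhood requires no bound on the density of activation costs. The cost function can have sharp kinks, but they lie on centered ellipsoids. Each ray crosses such an ellipsoid transversally, so the random length of a Gaussian forecast smooths them.

### 5.2. The radius depends on the technology

Write $\mathcal S_j=-\mathbb E\Psi(M_j)$ for the saving relative to no information.

**Proposition 4 (A diagonal counterexample).** *Let $p=2$ and fix $\lambda,K,\eta_0>0$, $k>1$ and $\varepsilon>0$. There are $H\in(0,\lambda)$, a common charge matrix $E=\eta\operatorname{diag}(1/k,1)$, a lognormal activation law, and a Gaussian refinement with diagonal covariances such that*
$$0<\mathcal S_1<(1/k+\varepsilon)\,\mathcal S_0.$$

*Proof.* Let $R=\operatorname{diag}(k,1)$ and give every supplier the normalized type $(Q,h)=(NR,N\delta^2)$. As $N\to\infty$, Lemma 2(b) shows that $w$ tends to the projection of $\mu$ on $\{w^\top Rw\le\delta^2\}$.

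For $\mu$ outside this ellipse, the projection is $(I+aR)^{-1}\mu$, where the multiplier $a$ tends to infinity as $\delta\downarrow0$. The projection therefore satisfies
$$\frac{|w|^2}{\delta^2}\longrightarrow\frac{\mu_1^2/k^2+\mu_2^2}{\mu_1^2/k+\mu_2^2}\qquad(\mu\ne0),$$
and the left side is at most one. Under $N(0,\operatorname{diag}(v,1))$, the expectation of the right side tends to $1$ as $v\downarrow0$ and to $1/k$ as $v\to\infty$.

Take $\Sigma_j=\operatorname{diag}(v_j,1)$ and $\Sigma_D=\Sigma_1$. Choose $0<v_0<v_1$, then $\delta$, and then $N$, so that
$$\mathbb E|w(M_1)|^2<(1/k+\varepsilon)\,\mathbb E|w(M_0)|^2.$$
Now let $H\uparrow\lambda$, adjusting $(E,f)$ so that $(Q,h)$ stays fixed. Then $\alpha\to0$, $d_0\to0$, $d_1\to\lambda$ and $A\to\eta_0+2K$. By (4), each $\mathcal S_j$ tends to the same positive multiple of $\mathbb E|w(M_j)|^2$. Fix $H$ close to $\lambda$, and then smooth the activation cost by a concentrated lognormal factor. ∎

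Any common anisotropy $k>1$ can thus reverse the ranking at some level of carryover. For large $k$, a refinement can remove almost all of the saving produced by the coarse forecast.

## 6. Heterogeneous suppliers near isotropy

We return to Assumption 1. The next result shows that Theorem 3 depends on the charge matrix being common to all suppliers.

**Theorem 5 (Failure near every isotropic economy).** *Let $p\ge2$ and allow pretrading. Fix coefficients satisfying Assumption 1, a charge $\eta>0$, any activation law $F$ on $(0,\infty)$, and any $\Sigma_D\succ0$. For every $\varepsilon>0$ there is a population with the following properties.*

*(i) Activation costs have law $F$, and $\|E-\eta I\|\le\varepsilon$ for every type.*

*(ii) One coarse Gaussian experiment has a family of Gaussian refinements along which*
$$\lim_{\Gamma\downarrow0}\frac{\Delta\mathcal C}{\sqrt\Gamma}\in(0,\infty).$$

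*If $F$ is a point mass, the population consists of two types with equal weights. By (7), harm of larger order than $\sqrt\Gamma$ is impossible.*

*Proof.* We construct two cohorts so that $\Psi$ has a convex kink along a segment of a ray, and then place the coarse forecast on the line containing that ray.

**Step 1: the population.** Let $q_0=c/\eta$. Choose $h_0>0$ in the support of the normalized cost $h$ and a small $\gamma\in(0,1)$. Put $\mathcal I=[h_0/(1+\gamma),\,h_0(1+\gamma)]$ and
$$\beta_0=1+q_0\Pr\{h<h_0/(1+\gamma)\},\qquad \beta=\frac{q_0}{2h_0}\,\mathbb E[h\,\mathbf 1_{\mathcal I}(h)]>0.$$
Define
$$\epsilon_1=\frac\gamma2,\qquad \epsilon_2=\frac{\beta\epsilon_1}{\beta_0+\beta},\qquad R_i=\begin{pmatrix}1&\epsilon_i\\ \epsilon_i&1\end{pmatrix}.$$
These choices give
$$\beta_0I+\beta R_1=(\beta_0+\beta)R_2,\qquad \beta_0\epsilon_2=\beta(\epsilon_1-\epsilon_2). \tag{10}$$

Types with $h\notin\mathcal I$ keep $Q=q_0I$. Types with $h\in\mathcal I$ are assigned to cohort 1 or 2 by a fair coin, and cohort $i$ receives $Q=(h/h_0)q_0R_i$. Property (i) holds for small $\gamma$.

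If $p>2$, extend $R_i$ by the identity. All forecasts below lie in the plane of the first two coordinates, and by (5) so do their margins. We may therefore work in that plane. We also choose the unit of quantity so that $h_0=q_0$. This rescales $\mu$, $w$ and $\sqrt h$ by a common factor and does not affect the conclusion.

The entry threshold for cohort $i$ is now $w^\top R_iw=1$. For an unchanged type it is $|w|^2=h/h_0$. Consider the annulus
$$\mathcal A=\{w:(1+\gamma)^{-1}<|w|^2<1+\gamma\}.$$
Since $\epsilon_2<\epsilon_1<\gamma/(1+\gamma)$, both cohorts strictly prefer to stay out when $|w|^2\le(1+\gamma)^{-1}$. Both strictly prefer to enter when $|w|^2\ge1+\gamma$.

For $w\in\mathcal A$, the unchanged types below $\mathcal I$ enter and those above it do not. Equation (5) becomes
$$\mu=(\beta_0I+a_1R_1+a_2R_2)w,\qquad a_i\in[0,\beta], \tag{11}$$
where $a_i=\beta$ if $w^\top R_iw>1$ and $a_i=0$ if $w^\top R_iw<1$.

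**Step 2: a kink along a ray.** Let $\xi=(1,\epsilon_2)^\top$ and $\zeta=(\epsilon_2,1)^\top$ be the columns of $R_2$. Put $t_-=\beta_0+\beta$ and $t_+=\beta_0+2\beta$. Fix $t\in(t_-,t_+)$ and consider $\mu=t\xi+\tau\zeta$ for small $|\tau|$.

For $\tau\le0$, take
$$w=(1,0)^\top,\qquad a_1=\beta+\frac{1-\epsilon_2^2}{\epsilon_1-\epsilon_2}\,\tau,\qquad a_2=t+\epsilon_2\tau-\beta_0-a_1.$$
Both cohorts are indifferent, both weights lie in $[0,\beta]$, and (10) verifies (11).

For $\tau\ge0$, put $\ell=(t^2+2\epsilon_2t\tau+\tau^2)^{1/2}$ and take
$$w=(t,\tau)^\top/\ell,\qquad a_1=\beta,\qquad a_2=\ell-t_-.$$
The matrix in (11) equals $\ell R_2$, so the equation holds. The entry conditions also hold, because
$$w^\top R_2w=1,\qquad w^\top R_1w=1+2(\epsilon_1-\epsilon_2)w_1w_2\ge1.$$

Both margins lie in $\mathcal A$, so by uniqueness they are the equilibrium margins. At $\tau=0$, the left derivative of $w$ is zero and the right derivative is $(-\epsilon_2,1)^\top/t$. The latter is orthogonal to $\mu=t\xi$.

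Write (4) as a polynomial in $(\mu,w)$, using $y=\mu-w$. Its gradient in $w$ is a multiple of $\mu$ minus $(d_1^2/A)w$. The slope of $\tau\mapsto\Psi(t\xi+\tau\zeta)$ therefore jumps at zero by
$$J(t)=\frac{d_1^2\epsilon_2}{At}>0. \tag{12}$$

**Step 3: the rest of the ray.** Let $t>0$ lie outside $[t_-,t_+]$, and put $w=w(t\xi)$. We claim that one of the following holds.

(a) Both cohorts strictly prefer to stay out.

(b) Both cohorts strictly prefer to enter.

(c) $w\in\mathcal A$ and cohort 2 strictly prefers to stay out.

Suppose that (a) and (b) fail. Then $w\in\mathcal A$, and (11) applies. Write the diagonal entries of its matrix as $N=\beta_0+a_1+a_2$ and its off-diagonal entries as $N\bar\epsilon$. By (10) and matrix inversion,
$$N(\epsilon_2-\bar\epsilon)=(\beta-a_1)(\epsilon_1-\epsilon_2),\qquad
w=\frac{t}{N(1-\bar\epsilon^2)}\begin{pmatrix}1-\bar\epsilon\epsilon_2\\ \epsilon_2-\bar\epsilon\end{pmatrix}.$$
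If $a_1=\beta$, then $w=(t/N,0)^\top$ and $w^\top R_1w=w^\top R_2w=(t/N)^2$. Failure of (a) and (b) forces $t=N\in[t_-,t_+]$, which is excluded. Hence $a_1<\beta$. It follows that $w_1w_2>0$ and $w^\top R_2w<w^\top R_1w\le1$, which proves (c).

In each case, $W$ agrees near $w$, up to a constant, with a function of the form
$$\tfrac12w^\top Sw+\tfrac12\int(w^\top Rw-h)_+\,\nu(dh), \tag{13}$$
where $S\succeq0$, $R\succ0$ and $\nu$ is a finite measure. In the three cases, $(S,R)$ equals $(0,I)$, $(\beta R_1+\beta R_2,I)$ and $((\beta_0-1)I,R_1)$, respectively. These three functions do not depend on $t$.

A local minimum in (3) is global, so the corresponding margin maps agree near $t\xi$. Lemma A.2 now shows that $\tau\mapsto\Psi(t\xi+\tau\zeta)$ is differentiable at zero for almost every $t>0$ outside $[t_-,t_+]$. Since $\Psi$ is even, the jump at $-t$ equals the jump at $t$.

**Step 4: the experiments.** For independent standard normal variables $Z_1,Z_2$, set
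$$M_0=\rho Z_1\xi,\qquad M_1=M_0+\sigma Z_2\zeta.$$
Fix $\rho>0$ small enough that $\Sigma_1\prec\Sigma_D$ for all small $\sigma$. Then $\Gamma=\sigma^2|\zeta|^2$.

By (6), the quotient $\{\Psi(M_1)-\Psi(M_0)\}/\sigma$ is dominated by a constant times $(|Z_1|+|Z_2|)|Z_2|$. Steps 2 and 3 give its limit almost surely. The part of that limit which is linear in $Z_2$ has mean zero. Since $\mathbb E(Z_2)_+=1/\sqrt{2\pi}$,
$$\lim_{\sigma\downarrow0}\frac{\Delta\mathcal C}{\sigma}
=\frac1{\sqrt{2\pi}}\,\mathbb E\big[J(\rho|Z_1|)\,\mathbf 1\{t_-<\rho|Z_1|<t_+\}\big]>0. \tag{14}$$
This proves (ii). ∎

Along the segment in Step 2, the first cohort is just exhausted while the second is still entering. A revision to one side is absorbed by substituting the second cohort for the first at an unchanged margin. A revision to the other side would need more of the first cohort, and none is left, so the margin must move. The coarse forecast falls on this segment with positive probability. The asymmetry therefore has a first-order effect, whereas the direct forecasting gain is of second order.

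The construction uses indifferent types and a rank-one coarse forecast to obtain the square-root rate. Failure of the ranking needs neither.

**Corollary 6 (Regular economies).** *In the setting of Theorem 5, fix $\varepsilon>0$ and $T>0$. There are a regular population satisfying (i) and a Gaussian refinement with $\Sigma_0\succ0$ such that $\Delta\mathcal C>T\Gamma$. If the activation law may be chosen, one can take two equally likely charge matrices within $\varepsilon$ of $\eta I$ and a lognormal activation cost independent of them.*

*Proof.* Apply Theorem 5 with $\varepsilon/2$, and fix $\sigma$ so small that $\Delta\mathcal C>T\Gamma$. Randomize $E$ and enlarge both covariances as described after Lemma 2. For the last assertion, start from a point mass and randomize $f$ instead. ∎

For small $\varepsilon$, Theorem 3 applies to each of the two charge matrices separately. Either cohort alone makes every nontrivial Gaussian refinement beneficial, while their mixture does not.

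## 7. Completion at the auction alone

The jump (12) comes from the institution's optimized pretrade. Without pretrading, (4) reduces to $\Psi(\mu)=-\alpha\mu^\top\nabla u(\mu)$ with $u$ convex. This structure gives an exact worst case. Define
$$\theta_n=\mathbb E\,(n-2-\chi_n^2)_+,$$
where $\chi_n^2$ is a chi-square variable with $n$ degrees of freedom.

**Theorem 7 (Critical number of forecast factors).** *Consider the auction-only game under Assumption 1. Fix $\lambda$, $K$, $H$ and $1\le n\le p$. Then*
$$\sup\frac{\Delta\mathcal C}{\Gamma}=\frac{\lambda(\lambda-H)}{2b}\,\theta_n, \tag{15}$$
*where the supremum runs over all populations, centered Gaussian targets, and Gaussian refinements with $\Gamma>0$ and $\operatorname{rank}\Sigma_1\le n$. In particular, every such refinement weakly lowers the bill for every population if and only if $n\le2$. Moreover, $\theta_n\sim\sqrt{n/\pi}$.*

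*Proof.* Put $V(x)=x^\top\nabla u(x)$. Then
$$\Delta\mathcal C=-\alpha\{\mathbb EV(M_1)-\mathbb EV(M_0)\},\qquad \alpha=\lambda(\lambda-H)/b.$$
Let $Z\sim N(0,I_n)$. For a $C^1$ function $\phi$ whose gradient has polynomial growth, integration by parts gives
$$\mathbb E[Z^\top\nabla\phi(Z)]=\mathbb E[(|Z|^2-n)\phi(Z)]. \tag{16}$$

**Step 1: the upper bound.** First replace $u$ by its convolution with a smooth, compactly supported probability density. Then $0\preceq\nabla^2u\preceq I$ and the third derivatives are bounded. The function
$$\phi=\operatorname{tr}\{(\Sigma_1-\Sigma_0)\nabla^2u\}$$
takes values in $[0,\Gamma]$, and
$$\operatorname{tr}\{(\Sigma_1-\Sigma_0)\nabla^2V(x)\}=2\phi(x)+x^\top\nabla\phi(x).$$
Since $\operatorname{rank}\Sigma_t\le n$, we can write $X_t=L_tZ$ for a $p\times n$ matrix $L_t$. Equations (1) and (16) give
$$\mathbb EV(M_1)-\mathbb EV(M_0)=\frac12\int_0^1\mathbb E[(|Z|^2-n+2)\,\phi(L_tZ)]\,dt\ \ge\ -\frac{\theta_n}{2}\,\Gamma. \tag{17}$$
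The smoothed gradients converge uniformly to $\nabla u$ as the kernel shrinks, so the inequality holds for the original $u$. This proves the upper bound in (15).

For $n\le2$ we have $\theta_n=0$. The ratio tends to zero along populations with $Q=\gamma I$ and $\gamma\downarrow0$, so (15) holds.

Now let $n\ge3$. We work in $\mathbb R^n$ and extend each $Q$ by the identity on any remaining coordinates. Equality in (17) calls for full curvature of $u$ in the direction of the new signal where $|Z|^2<n-2$, and none elsewhere. We construct populations that approximate this pattern.

**Step 2: the population.** Write $x=(x',x_n)$. Fix a step function
$$g=\sum_{j=1}^Jg_j\mathbf 1_{(l_j,r_j)},\qquad g_j>0,\qquad 0<l_1<r_1<l_2<\dots<r_J.$$
Define
$$N_0=1,\qquad \delta_j=l_j/N_{j-1},\qquad N_j=r_j/\delta_j.$$
Both $N_j$ and $\delta_j$ are strictly increasing.

Let $\epsilon>0$ be small. Supplier group $j$ has mass $N_j-N_{j-1}$, normalized cost $h=\delta_j^2$, and matrices
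$$Q_v=\begin{pmatrix}I_{n-1}&\epsilon v\\ \epsilon v^\top&\epsilon\end{pmatrix}.$$
Within the group, a mass $\epsilon^{1/3}$ has $v$ uniformly distributed on a centered sphere in $\mathbb R^{n-1}$. The rest has $v=0$. Choose the radius of the sphere so that
$$\delta_j\int_{\text{group }j}(v^\top\omega)_+\,dG=g_j\qquad\text{for every unit vector }\omega. \tag{18}$$
The radius is $O(\epsilon^{-1/3})$. Hence $\epsilon^2|v|^2<\epsilon$ for small $\epsilon$, and every $Q_v$ is positive definite.

**Step 3: the inventory response.** We claim that, whenever $|x'|\notin\{0,l_1,r_1,\dots,l_J,r_J\}$,
$$\lim_{\epsilon\downarrow0}\frac{y_n(x',\epsilon\tau)}{\epsilon}=\operatorname{sign}(\tau)\min\{|\tau|,\,g(|x'|)\}. \tag{19}$$
The population is invariant under reflection of the last coordinate, so $y_n$ is odd in $\tau$. By Lemma 1 it is nondecreasing in $\tau$, and $|y_n|\le\epsilon|\tau|$. It suffices to treat $\tau\ge0$.

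Suppose first that $x'=r\omega$, with $|\omega|=1$ and $r\in(l_j,r_j)$. At the margin $w=(\delta_j\omega,0)$, earlier groups enter, later groups stay out, and all of group $j$ is indifferent. An active type supplies $\delta_j(\omega,\epsilon v^\top\omega)$. By symmetry, the earlier groups together supply nothing in the last coordinate.

For $0\le\tau\le g_j$, let the members of group $j$ with $v^\top\omega>0$ enter with probability $\tau/g_j$. Add members with $v=0$ until the active mass of the group is $r/\delta_j-N_{j-1}$. This number lies strictly between $0$ and $N_j-N_{j-1}$, so the choice is feasible for small $\epsilon$. By (18),
$$w+y=(r\omega,\epsilon\tau).$$
This is therefore the equilibrium at $(x',\epsilon\tau)$, and $y_n=\epsilon\tau$.

For $\tau>g_j$, monotonicity gives $y_n\ge\epsilon g_j$. By the Lipschitz bound, the margin $w=(w',w_n)$ is within $\epsilon\tau$ of $(\delta_j\omega,0)$. Thus $w^\top Q_vw\to\delta_j^2$ uniformly over types, and all groups other than $j$ keep their decisions for small $\epsilon$. Using (18) again,
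$$y_n=\epsilon\int\iota\,(v^\top w'+w_n)\,dG\le\epsilon g_j\frac{|w'|}{\delta_j}+O(\epsilon^2)=\epsilon g_j+O(\epsilon^2).$$

Finally, suppose that $r_j<|x'|<l_{j+1}$, with $r_0=0$ and $l_{J+1}=\infty$. The margin at $(x',0)$ is $(x'/N_j,0)$. The first $j$ groups strictly prefer to enter and the others strictly prefer to stay out. These decisions persist at $(x',\epsilon\tau)$ for small $\epsilon$. Hence $y_n=\epsilon(N_j-1)w_n=O(\epsilon^2)$. This proves (19).

**Step 4: the refinement.** Write $Z=(Z',Z_n)$. By (16),
$$\mathbb EV(Z',\sigma Z_n)=\mathbb E[(|Z|^2-n)\,u(Z',\sigma Z_n)].$$
The derivative of this expression in $\sigma$ is $\mathbb E[(|Z|^2-n)Z_n\,y_n(Z',\sigma Z_n)]$.

Take $\Sigma_0=\operatorname{diag}(I_{n-1},\epsilon^2)$ and $\Sigma_1=\operatorname{diag}(I_{n-1},\sigma^2)$, so that $\Gamma=\sigma^2-\epsilon^2$. Then
$$\lim_{\sigma\downarrow\epsilon}\frac{\Delta\mathcal C}{\Gamma}=-\frac\alpha2\,\mathbb E\Big[(|Z|^2-n)Z_n\,\frac{y_n(Z',\epsilon Z_n)}{\epsilon}\Big].$$
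Let $\epsilon\downarrow0$, using (19) and the bound $|y_n|/\epsilon\le|Z_n|$. If $\varphi$ is the density of $Z$, then
$$(|x|^2-n)x_n\varphi(x)=-\partial_{x_n}\{(|x|^2-n+2)\varphi(x)\}.$$
Integration by parts in the last coordinate shows that the limit equals
$$\frac\alpha2\,\mathbb E\big[(n-2-|Z|^2)\,\mathbf 1\{|Z_n|<g(|Z'|)\}\big].$$
Choose step functions with $g(r)\to\sqrt{(n-2-r^2)_+}$ for almost every $r$. The indicator tends almost surely to $\mathbf 1\{|Z|^2<n-2\}$, and the last display tends to $\alpha\theta_n/2$. This proves (15).

For the final assertion, $(n-2-\chi_n^2)/\sqrt{2n}$ is bounded in $L^2$ and converges in law to a standard normal variable. Hence $\theta_n/\sqrt{2n}\to1/\sqrt{2\pi}$. ∎

By the discussion after Lemma 2, the supremum is the same over regular populations. The favorable part of the theorem allows any number of assets and any degree of supplier heterogeneity. It restricts only the number of forecast factors.

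Equation (17) explains the threshold. The term $2\phi$ is the benefit from suppliers responding to the new signal. The term $x^\top\nabla\phi$ is negative when that responsiveness declines as the forecast grows. With at most two factors, the Gaussian weight $|Z|^2-n+2$ is nonnegative, so no such decline can outweigh the benefit. With three or more factors, the weight is negative on a ball, and a population can concentrate its responsiveness there.

## 8. Numerical implications

All values in this section are model quantities in constructed economies.

**Two nearly identical cohorts.** Take $\lambda=\eta_0=\eta=1$ and $K=H=0$. Relative to having no suppliers, inventory changes the optimized bill by $-\mu^\top m/3-|m|^2/6\le0$. It is therefore never costly. Give all suppliers the cost $f=1/18$, and split them equally between
$$E_1^{-1}=\begin{pmatrix}1&4\epsilon\\4\epsilon&1\end{pmatrix},\qquad E_2^{-1}=\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix},\qquad 0<\epsilon<\tfrac18.$$
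This is the population in Theorem 5 with $\beta_0=1$ and $\beta=1/3$. For $M_0=Z_1(1,\epsilon)^\top$ and $M_1=M_0+\sigma Z_2(\epsilon,1)^\top$, equation (14) gives
$$\lim_{\sigma\downarrow0}\frac{\Delta\mathcal C}{\sigma}=\frac{\epsilon}{12\pi}\int_{4/3}^{5/3}\frac{e^{-t^2/2}}{t}\,dt\approx0.00195\,\epsilon.$$
The absolute effect is small. Lemma 2 implies that it must vanish as the perturbation does.

**The auction-only constants.** We have $\theta_3\approx0.0864$ and $\theta_4=6/e-2\approx0.2073$. When $K=0$, the corresponding worst increases per unit of error reduction are about $0.043\lambda$ and $0.104\lambda$.

**A large effect.** With strongly heterogeneous suppliers, the harm can be a substantial part of the bill. The next example uses the market and institutional coefficients of the smooth scalar example in Qureshi (2026, Section 5.6), with a different supplier population.

**Proposition 8 (Two sectors).** *Let $(\lambda,K,H,\eta_0)=(1,0.495,0.99,0.01)$ and allow pretrading. Let $D=(D^1,D^2)\in\mathbb R^{2n}$ have independent blocks $D^1\sim N(0,I_n/n)$ and $D^2\sim N(0,I_n/(4n))$. The coarse experiment reveals $D^1$ and the fine experiment reveals $D$. For every sufficiently large $n$, there is a regular population with $\mathcal C_1>1.23\,\mathcal C_0>0$.*

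*Proof.* Let $v=(v^1,v^2)$ consist of two independent uniform unit vectors in $\mathbb R^n$. Use the types $Q=N(vv^\top+\gamma I)$ and $h=N$. Let $\gamma\downarrow0$ and then $N\to\infty$. By Lemma 2, the bills converge to those obtained when $w$ is the projection of $\mu$ on
$$\{w:|v^\top w|\le1\text{ for all }v\}=\{w:|w^1|+|w^2|\le1\}.$$
This projection preserves the direction of each block. It projects the pair of block lengths on the triangle $\{r\in\mathbb R_+^2:r_1+r_2\le1\}$. Thus $\Psi$ becomes a continuous function of the two lengths, independent of $n$ and of quadratic growth.

As $n\to\infty$, the block lengths of $M_0$ and $M_1$ converge in $L^2$ to $(1,0)$ and $(1,\tfrac12)$. Their projections are $(1,0)$ and $(\tfrac34,\tfrac14)$. Since $\mathbb E|D|^2=5/4$, equation (4) gives the limiting bills
$$\frac54-\frac{d^2}{2A}\qquad\text{and}\qquad
\frac54-\frac{3\alpha}{8}-\frac{(d_0+\frac34d_1)^2+(\frac12d_0+\frac14d_1)^2}{2A}.$$
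Here $A=1.02$, $d=1.01$, $d_0=51/2575$, $d_1=d-d_0$ and $\alpha=2d_1/101$. The first bill lies in $(0.7499,0.7500)$ and the second in $(0.9251,0.9252)$. Their ratio exceeds $1.233$. Choose $n$, then $N$, then $\gamma$, and finally make the population regular. ∎

Each supplier in this example specializes in one basket that spans both sectors. News about the second sector induces entry, and the entrants also buy ahead of the institution's known order in the first.

## 9. Conclusion

With a common charge matrix, the centered Gaussian ranking of Qureshi (2026) extends to a neighborhood of each isotropic technology. With heterogeneous charges, at least two assets, and institutional pretrading, it fails arbitrarily close to every isotropic economy. For an institution confined to the auction under isotropic market impact, it holds for all populations up to two forecast factors. Equation (15) gives the exact worst case beyond that point.

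These results concern a continuum of risk-neutral suppliers and a fixed execution schedule. The neighborhood in Theorem 3 may shrink as the number of assets grows, and we do not determine its size. The adverse examples are worst-case constructions in which the refinement changes the shape of the forecast covariance. They do not measure how often harmful refinements occur in markets.

## References

Admati, A. R., and P. Pfleiderer (1991). Sunshine trading and financial market equilibrium. *Review of Financial Studies* 4, 443–481.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

Armstrong, M. (1996). Multiproduct nonlinear pricing. *Econometrica* 64, 51–75.

Fiechtner, L.-B., and J. Blanchet (2026). Strategic index reconstitution: Differential games, closed-loop equilibria and mean-field dynamics. arXiv:2609.15901.

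Miyashita, M., and T. Ui (2025). LQG information design. arXiv:2312.09479.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93, 273–299.

Morris, S., and H. S. Shin (2002). Social value of public information. *American Economic Review* 92, 1521–1534.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory* 4, 69–72.

Qureshi, K. (2026). Trading before a committed rebalance: Public information and optional liquidity supply. arXiv:2611.25762.

Qureshi, K., and J. Blanchet (2026). Forecasting index rebalancing with private inventories. arXiv:2612.11507.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Ui, T., and Y. Yoshizawa (2015). Characterizing social value of information. *Journal of Economic Theory* 158, 507–535.

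## Appendix A. Supporting lemmas

### A.1. Gaussian smoothing of an entry boundary

**Lemma A.1.** *Let $\mathcal K$ be a compact convex set of pairs $(P,\Pi)$ of symmetric $p\times p$ matrices with $\Pi\succ0$. There is a constant $C'$, depending only on $p$ and $\mathcal K$, such that $J_f$ is Lipschitz on $\mathcal K$ with constant $C'\Gamma$ for every $f>0$ and every $0\preceq\Sigma_0\preceq\Sigma_1$.*

*Proof.* We may assume $\Gamma>0$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to zero near $-\infty$ and equal to one near $+\infty$. Put
$$\ell(x)=\tfrac12\log(x^\top\Pi x),\qquad \phi(x)=x^\top Px\,\vartheta(\ell(x)).$$
The function $\phi$ is smooth, vanishes near the origin, and is quadratic outside a compact set.

Move $(P,\Pi)$ at unit speed along a segment in $\mathcal K$, and let a dot denote the derivative along that segment. By the chain rule, each entry of $\nabla^2\dot\phi$ has the form
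$$\sum_{j=0}^3\omega_j(x)\,\vartheta^{(j)}(\ell(x)).$$
The functions $\omega_j$ do not involve $\vartheta$. They are homogeneous of degree zero and bounded by a constant that depends only on $p$ and $\mathcal K$.

For $t>0$, write $X_t=\Sigma_t^{1/2}Z$ with $Z\sim N(0,I_p)$, and let $U=Z/|Z|$. Since $\Sigma_t\ne0$, we have $\Sigma_t^{1/2}U\ne0$ almost surely. Conditional on $U$, each $\omega_j(X_t)$ is constant, and
$$\ell(X_t)=\log|Z|+\ell(\Sigma_t^{1/2}U).$$
The variable $\log|Z|$ is independent of $U$ and has density $\varrho(l)\propto\exp(pl-e^{2l}/2)$. All derivatives of $\varrho$ are integrable and vanish at infinity. Integrating by parts $j$ times gives
$$\big|\mathbb E[\vartheta^{(j)}(\ell(X_t))\mid U]\big|\le\|\varrho^{(j)}\|_{L^1}.$$

Thus $\|\mathbb E\nabla^2\dot\phi(X_t)\|$ is bounded by a constant that depends only on $p$ and $\mathcal K$. By (1), $\mathbb E\phi(M_1)-\mathbb E\phi(M_0)$ is Lipschitz in $(P,\Pi)$ with constant $C'\Gamma$, uniformly in $\vartheta$. Let $\vartheta$ converge pointwise to the indicator of $(\tfrac12\log f,\infty)$ and apply dominated convergence. ∎

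### A.2. Differentiability with a single entry margin

**Lemma A.2.** *Let $W$ have the form (13), with $S\succeq0$, $R\succ0$ and $\nu$ a finite measure on $(0,\infty)$. Define $w$ by (3). For any $\xi\ne0$ and any $\zeta$, the map $\tau\mapsto w(t\xi+\tau\zeta)$ is differentiable at zero for almost every $t>0$.*

*Proof.* For $a$ between zero and the mass of $\nu$, let $N_a=(I+S+aR)^{-1}$. Define the inner product $\langle x,x'\rangle_a=x^\top N_aRN_ax'$, with norm $|\cdot|_a$. The optimality condition in (3) says that $w(x)=N_ax$, where
$$\nu\big((0,|x|_a^2)\big)\le a\le\nu\big((0,|x|_a^2]\big). \tag{20}$$
For $x\ne0$ we have $w\ne0$, and $a$ is uniquely determined by
$$a(x)=\frac{w^\top(x-w-Sw)}{w^\top Rw}.$$
Hence $a$ is locally Lipschitz away from zero. In particular, $t\mapsto a(t\xi)$ is differentiable at almost every $t>0$. Fix such a $t$.

For small $\tau$, put $x=t\xi+\tau\zeta$ and $\hat t(\tau)=|x|_{a(x)}/|\xi|_{a(x)}$. Condition (20) depends on $x$ only through $|x|_a$, so
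$$a(x)=a(\hat t(\tau)\,\xi).$$
Taylor expansion of the norm, uniformly in $a$, gives
$$\hat t(\tau)=t+\tau\,\frac{\langle\xi,\zeta\rangle_{a(x)}}{|\xi|_{a(x)}^2}+O(\tau^2).$$
Since $a(x)\to a(t\xi)$ as $\tau\to0$, the function $\hat t$ is differentiable at zero. The chain rule shows that $a(x)$, and therefore $w(x)=N_{a(x)}x$, is differentiable in $\tau$ at zero. ∎
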